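\documentclass[11pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\md}{\,\mathrm{d}}
\newcommand{\td}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\LL}{\mathfrak{L}}
\newcommand{\BB}{\mathfrak{B}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Optimal Dividends in a Foreign Currency when the Effective Discount Rate May Be Negative}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
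An insurer with a spectrally negative L\'evy surplus pays dividends until ruin. They are converted at a discounted exchange rate which is an exponential L\'evy process and may depend on the surplus. Eisenberg and Palmowski characterised the optimality of a dividend barrier when the mean of this rate decays. We remove that assumption. First we determine exactly when the maximal expected dividends are finite; this can happen even if the exchange rate has infinite mean. We then leave aside one boundary case, and assume a continuously differentiable scale function and a monotone, locally Lipschitz, integrable penalty at ruin. If the mean exchange rate grows, no barrier strategy is optimal for large initial capital. We give necessary and sufficient conditions for the optimality of a delayed barrier strategy, which pays nothing until the surplus has \emph{fallen} below a second level, and we identify both levels. The conditions hold if the claim measure, weighted by the jumps of the exchange rate, has a log-convex density and the penalty function is convex with slope at most one. A log-convex tail, which suffices under positive discounting, is shown to be insufficient.

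\medskip\noindent
{\it 2020 Mathematics Subject Classification:} Primary 60G51, 93E20; Secondary 91G05.
\end{abstract}

\section{Introduction}
A shareholder who receives dividends in a foreign currency has to weigh impatience against the prospects of the exchange rate. If the currency is expected to appreciate faster than the shareholder discounts, postponing a payment looks profitable. However, the scenarios in which the currency gains may be the ones in which the insurer is heading for ruin. Waiting then has a price, and one may ask when dividends should be paid.

The dividend problem goes back to de Finetti \cite{finetti}. For a constant positive discount rate and a spectrally negative L\'evy surplus, Avram et al.\ \cite{APP} expressed the optimality of a barrier through a generator inequality, which can fail \cite{AM}. It holds if the L\'evy measure has a completely monotone density (Loeffen \cite{Loeffen}), a log-convex density (Kyprianou et al.\ \cite{KRS}) or just a log-convex tail (Loeffen and Renaud \cite{LR}, who allow an affine penalty at ruin). The tail condition is also the hypothesis of the recent paper \cite{LP} on capital injections. General penalties and band strategies are studied in \cite{APP2}.

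Eisenberg and Kr\"uhner \cite{EK} brought a L\'evy exchange rate into the Brownian model. Eisenberg and Palmowski \cite{EP} took a spectrally negative surplus $R$ and a discounted exchange rate $e^{-Y}$ such that $(R,Y)$ is a L\'evy process. Their main theorem is a necessary and sufficient condition for the optimality of a barrier, which they verify for completely monotone densities and no penalty. They assume that the \emph{effective discount rate} $q=-\log\E[e^{-(Y_1-Y_0)}]$ is positive. In that case an Esscher transform turns the problem into the classical one with rate $q$, so the results quoted above apply. In \cite[Section 2.1]{EP} the assumption is motivated by an argument that the value is infinite for $q<0$. That argument carries a positive survival probability over to a tilted measure, which is equivalent to the original one only on finite horizons. Its conclusion is right for independent $R$ and $Y$ with a positive safety loading, but not in general (Example \ref{ex:bm}).

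\medskip
This paper treats every $q\in[-\infty,\infty)$. Theorem \ref{thm:finite} says exactly when the problem is finite, without moment or smoothness assumptions. The later theorems exclude one boundary case and use the regularity assumptions of Section \ref{sec:pre}. For $q<0$ the value function has a positive exponential growth rate, so no barrier is optimal, and nothing is lost by withholding dividends while the surplus is high (Theorem \ref{thm:shape}). The barrier is replaced by a \emph{delayed barrier}: wait until the surplus falls below a level $b^*$, and only then start to pay out everything above $a^*<b^*$. Our main result, Theorem \ref{thm:main}, gives necessary and sufficient conditions for the optimality of such a strategy. For $q>0$ one has $b^*=\infty$ and recovers the criterion of \cite{EP}. Theorem \ref{thm:suff} verifies the conditions for log-convex weighted claim densities and convex penalty functions of slope at most one, whatever the sign of $q$. In contrast, the tail condition of \cite{LR} is not sufficient for $q<0$ (Example \ref{ex:tail}).

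We know of no earlier solution of this dividend problem with $q<0$, but related effects are known. Negative rates produce double continuation regions for American options \cite{DPT}, and in the Brownian model of \cite{BE} dividends are suspended while a switching preference rate is negative. Our formula for $b^*$ adapts the averaging method from optimal stopping \cite{Surya,LZ}. The description of the value function as a smallest supersolution follows \cite{APP2,EP}.

Section \ref{sec:model} sets up the model, Section \ref{sec:main} states the results and Section \ref{sec:examples} contains four examples. The proofs are collected in Section \ref{sec:proof}.

\section{The Model}\label{sec:model}
Let $X=(R,Y)$ be a two-dimensional L\'evy process with L\'evy measure $\nu$, equipped with the usual augmentation of its filtration. The surplus $R$ has no positive jumps, does not have monotone paths, and has Gaussian coefficient $\sigma\ge0$. The process $Y$ is arbitrary. We call $R$ \emph{classical} if $\sigma=0$ and $R$ has finitely many jumps on bounded time intervals.

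A strategy $\pi$ is admissible if its cumulative dividend process $L=L^\pi$ is adapted, non-decreasing and c\`adl\`ag, with $L_{0-}=0$ and $L_t-L_{t-}\le (R_t-L_{t-})^+$. Put $R^\pi=R-L$ and $T=\inf\{t\ge0:R^\pi_t<0\}$. For a penalty function $w:(-\infty,0]\to(-\infty,0]$ let
\[
\mathcal D(\pi)=\int_{[0,T]}e^{-Y_t}\md L_t,\qquad \mathcal W(\pi)=e^{-Y_T}w(R^\pi_T).
\]
Any expression containing $e^{-Y_\tau}$ is zero on $\{\tau=\infty\}$. Starting $Y$ at $l$ multiplies all returns by $e^{-l}$. We therefore fix $Y_0=0$ and write $\E_x$ when $R_0=x$. Define
\[
D(x)=\sup_\pi\E_x[\mathcal D(\pi)],\qquad F(x)=\sup_\pi\E_x[\mathcal D(\pi)+\mathcal W(\pi)],\qquad x\ge0,
\]
the latter when $D$ is finite. The value function of \cite{EP} is $V(x,l)=e^{-l}F(x)$. We extend $F$ and all return functions by $w$ to $(-\infty,0)$. A strategy is called optimal if it attains $F(x)$ for every $x\ge0$.

Let $\tau_b^-=\inf\{t\ge0:R_t<b\}$ and $\tau_a^+=\inf\{t\ge0:R_t\ge a\}$. We use three kinds of strategy.
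\begin{itemize}
\item The \emph{barrier strategy} $\pi_a$ has $L_t=(\sup_{s\le t}R_s-a)^+$.
\item \emph{Liquidation} pays $x$ at once and continues at a rate so high that $T=0$. Its return is
\[
f_0(x)=x^++w(x\wedge0).
\]
We count it as a barrier strategy at level $0$. Its return can differ from that of $\pi_0$ only if $R$ is classical.
\item The \emph{delayed barrier strategy} $\pi_{a,b}$, where $a\le b\le\infty$, is the barrier strategy at level $a$ if $x\le b$. If $x>b$, it pays nothing before $\tau_b^-$ and follows that barrier strategy from $\tau_b^-$ on. Thus $\pi_{a,\infty}=\pi_a$.
\end{itemize}

\subsection{Preliminaries}\label{sec:pre}
The model enters our results through the convex, lower semicontinuous function
\[
\kappa(\theta)=\log\E_0\big[e^{\theta R_1-Y_1}\big]\in(-\infty,\infty],
\]
which is $\psi(\theta,-1)$ in \cite{EP}. The effective discount rate is $-\kappa(0)$. If $\kappa(\theta_0)<\infty$, then $\kappa$ is finite and continuous on $[\theta_0,\infty)$, because $R$ has no positive jumps \cite[Theorem 25.17]{Sato}. Also $\kappa(\theta)\to\infty$ as $\theta\to\infty$. The \emph{weighted claim measure} is
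\[
\Lambda(A)=\int_{\R^2}\one_{A}(-y_1)\,e^{-y_2}\,\nu(\td y_1,\td y_2),\quad A\subset(0,\infty),\qquad \bar\Lambda(z)=\Lambda(z,\infty).
\]
If $\kappa$ is finite somewhere, the generator of $X$ maps $e^{-l}g(x)$ to $e^{-l}\LL g(x)$, where
\[
\LL g(x)=\frac{\sigma^2}2g''(x)+\tilde c\,g'(x)+k\,g(x)+\int_0^\infty\Big(g(x-z)-\big(g(x)-zg'(x)\big)\one_{\{z\le1\}}\Big)\Lambda(\td z)
\]
with real constants $\tilde c$ and $k$. We have $\LL e^{\theta x}=\kappa(\theta)e^{\theta x}$, and in particular $\kappa(0)=k+\bar\Lambda(1)$.

Suppose that $\kappa(\theta)\le0$ for some $\theta\ge0$, and let $\alpha$ be the largest such $\theta$. Then $\kappa(\alpha)=0$. Let $\Q_x$ have density $e^{\alpha(R_t-x)-Y_t}$ with respect to $\Prob_x$ up to time $t$. Under $\Q_x$ the process $R$ is spectrally negative with Laplace exponent $\kappa(\alpha+\cdot)$, mean drift $\kappa'(\alpha)\ge0$ and claim measure $\mu(\td z)=e^{-\alpha z}\Lambda(\td z)$. Here and below, derivatives are taken from the right where necessary. Put $\bar\mu(z)=\mu(z,\infty)$. The scale function $W$ vanishes on $(-\infty,0)$, is continuous and strictly increasing on $[0,\infty)$, and has Laplace transform $1/\kappa(\alpha+\cdot)$. Set
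\[
\Delta(x)=e^{\alpha x}W(x),\qquad U(\td z)=e^{\alpha z}W(\td z),\quad z\ge0,
\]
so that $\Delta=U*(e^{\alpha\cdot}\one_{[0,\infty)})$. As in \cite[Lemma 2.1]{EP}, the two-sided exit formula under $\Q_x$ gives
\begin{equation}\label{exit}
\E_x\big[e^{-Y_{\tau_a^+}};\ \tau_a^+<\tau_0^-\big]=\Delta(x)/\Delta(a),\qquad 0<x\le a.
\end{equation}
We use the following known facts; see \cite{Kbook,KKR,Chan} for the first three.
\begin{itemize}
\item[(W1)] Under $\Q$, the descending ladder height process of $R$ is a subordinator $\xi$ with Laplace exponent $\kappa(\alpha+s)/s$. It has killing rate $\kappa'(\alpha)$, drift $\sigma^2/2$, L\'evy density $\bar\mu$ and potential measure $W(\td z)$.
\item[(W2)] On $(0,\infty)$, $W$ is locally Lipschitz and $W'/W$ decreases to $0$. It is $C^1$ there if $R$ has unbounded variation or $\Lambda$ has no atoms, and $C^2$ if $\sigma>0$.
\item[(W3)] $W(0)=1/(\kappa'(\alpha)+\int_0^\infty\bar\mu(z)\md z)>0$ if $R$ has bounded variation, and $W(0)=0$ otherwise. The limit $W'(0+)$ is positive and finite if $\sigma>0$ or $R$ is classical, and infinite otherwise.
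\item[(W4)] If a spectrally negative L\'evy process has a log-convex L\'evy tail, then its $q$-scale functions, $q\ge0$, have log-convex derivatives \cite[Theorem 1.2]{LR}.
\end{itemize}
The zero function counts as log-convex. Our main tool is the operator
\[
\BB f(x)=\kappa'(\alpha)f(x)+\frac{\sigma^2}2\big(f'(x)-\alpha f(x)\big)+\int_0^\infty\big(f(x)-e^{\alpha z}f(x-z)\big)\bar\mu(z)\md z .
\]
By (W1), $\BB e^{\theta x}=\frac{\kappa(\theta)}{\theta-\alpha}e^{\theta x}$. So $\BB$ is a Wiener--Hopf factor of $\LL$, and it needs only one derivative.

\subsubsection*{Assumption 1}
There is $\theta>0$ with $\kappa(\theta)\le0$; that is, $\alpha$ exists and is positive. This follows from the assumption $\kappa(0)<0$ of \cite{EP}, but it also allows $0\le\kappa(0)\le\infty$.

\subsubsection*{Assumption 2}
Either $R$ has unbounded variation or $\Lambda$ has no atoms. Hence $\Delta\in C^1(0,\infty)$.

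\subsubsection*{Penalty functions}
The function $w\le0$ is non-decreasing and locally Lipschitz on $(-\infty,0]$, and
\[
\int_{(1,\infty)}|w(-z)|\,\Lambda(\td z)<\infty .
\]
If $\kappa(0)=\infty$, this forces $w=0$. Under Assumption 1, Fubini's theorem shows that $\int_1^\infty|w(-z)|e^{\alpha z}\bar\mu(z)\md z$ is finite too. The Gerber--Shiu function is $G_w(x)=\E_x[e^{-Y_{\tau_0^-}}w(R_{\tau_0^-})]$.

\section{Main Results}\label{sec:main}
We begin with the question of finiteness, for which Assumptions 1 and 2 are not imposed.

\begin{theorem}\label{thm:finite}
\begin{itemize}
\item[(i)] If $\kappa(\theta)\le0$ for some $\theta>0$, then $D(x)\le e^{\theta x}/\theta$.
\item[(ii)] If $\kappa>0$ on $(0,\infty)$ and $\kappa(\theta)=O(\theta^2)$ as $\theta\downarrow0$, then $\alpha=0$ and $D$ is finite. If in addition $\bar\Lambda$ is log-convex, then $D(x)=\frac12\kappa''(0)W(x)=\lim_{a\to\infty}\E_x[\mathcal D(\pi_a)]$.
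\item[(iii)] In all other cases $D(x)=\infty$ for every $x>0$.
\end{itemize}
\end{theorem}

So Assumption 1 covers every finite problem except the boundary case (ii). \emph{In Theorem \ref{thm:ver}, Proposition \ref{prop:cand} and Theorems \ref{thm:shape}--\ref{thm:suff}, Assumptions 1 and 2 hold and $w$ is as in Section \ref{sec:pre}.}

The Hamilton--Jacobi--Bellman equation is $\max\{\LL F,1-F'\}=0$, and we read its inequalities in a weak sense. Fix a smooth probability density $\chi$ with compact support in $(1,2)$, and put $f_\eps(x)=\int f(x+\eps s)\chi(s)\md s$ for $\eps>0$. We call $f:\R\to\R$ a \emph{supersolution} if $f=w$ on $(-\infty,0)$, $f-f_0$ is non-decreasing on $\R$, and $\LL f_\eps\le0$ on $[0,\infty)$ for all $\eps>0$. There is no growth condition.

\begin{theorem}[Verification Theorem]\label{thm:ver}
The function $F$ is a supersolution, and $F(x)\le f(x+)$ for every supersolution $f$ and every $x\ge0$.
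\end{theorem}

To construct a candidate for the optimal strategy, put
\[
H(a)=\frac{1-G_w'(a)}{\Delta'(a)}\quad(a>0),\qquad C_0=\BB f_0(0+),\qquad H(0)=\max\{H(0+),C_0\}.
\]
Let $a^*$ be the largest maximiser of $H$ on $[0,\infty)$. If $a^*=0$ and $H(0)=C_0$, then $\pi_{a^*}$ stands for liquidation. Define
\[
F^\circ=G_w+H(a^*)\Delta,\qquad F_{a^*}(x)=F^\circ(x\wedge a^*)+(x-a^*)^+ .
\]
Write $B=\BB F_{a^*}$ on $(0,\infty)$ and $h=\LL F_{a^*}$ on $(a^*,\infty)$. The second level is
\[
b^*=\begin{cases}\infty,&\kappa(0)\le0,\\ \inf\{x>a^*:B(x)\le0\},&\kappa(0)>0.\end{cases}
\]

\begin{proposition}\label{prop:cand}
These quantities are well defined, $H(a^*)>0$ and $a^*<b^*$. The functions $B$ and $h$ are continuous, and
\begin{equation}\label{Bh}
B(x)=-\int_0^\infty e^{-\alpha y}h(x+y)\md y,\qquad x>a^*.
\end{equation}
If $\kappa(0)>0$, then $b^*<\infty$ and $B(b^*)=0$. The return function of $\pi_{a^*}$ is $F_{a^*}$, and that of $\pi_{a^*,b^*}$ is
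\begin{equation}\label{Fstar}
F^*(x)=\begin{cases}F_{a^*}(x),&x\le b^*,\\[1mm] F_{a^*}(x)-\displaystyle\int_{[0,x-b^*]}B(x-z)\,U(\td z),&x>b^*.\end{cases}
\end{equation}
\end{proposition}

The next two theorems need no condition on the shape of $\Lambda$.

\begin{theorem}\label{thm:shape}
We have $F=F_{a^*}$ on $[0,a^*]$. If $\kappa(0)>0$, then also:
\begin{itemize}
\item[(i)] $\limsup_{x\to\infty}x^{-1}\log F(x)=\beta$, where $\beta=\min\{\theta>0:\kappa(\theta)\le0\}>0$. In particular, no barrier strategy is optimal.
\item[(ii)] There is $\bar b<\infty$ such that $F(x)=\E_x\big[e^{-Y_{\tau_{\bar b}^-}}F(R_{\tau^-_{\bar b}})\big]$ for all $x>\bar b$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:main}
The following statements are equivalent.
\begin{itemize}
\item[(a)] Some delayed barrier strategy $\pi_{a,b}$, $a\le b\le\infty$, is optimal.
\item[(b)] The strategy $\pi_{a^*,b^*}$ is optimal, that is, $F=F^*$.
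\item[(c)] $h\le0$ on $(a^*,b^*)$ and, if $b^*<\infty$, the function $F^*(x)-x$ is non-decreasing on $[b^*,\infty)$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:suff}
The strategy $\pi_{a^*,b^*}$ is optimal under each of the following conditions.
\begin{itemize}
\item[(A)] $\Lambda$ has a log-convex density, and $w$ is convex with $w'\le1$.
\item[(B)] $\kappa(0)\le0$, $\bar\Lambda$ is log-convex, and $w$ is convex with $w'\le1$.
\item[(C)] For some $\gamma\in[0,1]$ we have $w'\ge\gamma$ a.e.\ and $(1-\gamma)\Lambda(0,\infty)\le\kappa(0)$, where $0\cdot\infty=0$.
\end{itemize}
\end{theorem}

A log-convex density that is integrable at infinity has a log-convex tail. Theorems \ref{thm:finite}, \ref{thm:shape} and \ref{thm:suff} therefore give a solution for all values of the effective discount rate.

\begin{corollary}\label{cor:all}
Let $w=0$ and let $\Lambda$ have a log-convex density. Exactly one of the following occurs.
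\begin{enumerate}
\item Assumption 1 holds and $\kappa(0)\le0$. The barrier strategy $\pi_{a^*}$ is optimal.
\item Assumption 1 holds and $\kappa(0)>0$. Then $b^*<\infty$, the strategy $\pi_{a^*,b^*}$ is optimal, and no barrier strategy is.
\item Case (ii) of Theorem \ref{thm:finite} holds, and $F=\frac12\kappa''(0)W$.
\item The value is infinite for all $x>0$.
\end{enumerate}
\end{corollary}

\begin{remark}
For $\kappa(0)<0$, condition (c) is the generator inequality of \cite[Theorem 3.3]{EP}, and (A) contains \cite[Corollary 3.5]{EP}. We ask for one derivative of the scale function instead of two. On the other hand, our penalties are locally Lipschitz, whereas \cite{EP} admits jumps in $w$. For $\kappa(0)<0$ and affine $w$, case (B) is the result of \cite{LR} after a change of measure. We include it for comparison with Example \ref{ex:tail}. The monotone ratios in its proof are of the kind used in \cite{LP}.
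\end{remark}

\section{Examples}\label{sec:examples}
In all four examples $w=0$ and $\kappa(0)>0$. We write $Z,Z'$ for standard Brownian motions and $S$ for a compound Poisson process independent of them.

\begin{example}[Correlated diffusions]\label{ex:bm}
Let $R_t=x+ct+\sigma Z_t$ and $Y_t=pt+\delta Z'_t$, where $Z$ and $Z'$ have correlation $\rho$ and $p<\delta^2/2$. Then
\[
\kappa(\theta)=\tfrac12\sigma^2\theta^2+(c-\rho\sigma\delta)\theta+\tfrac12\delta^2-p .
\]
By Theorem \ref{thm:finite}, the value is finite if and only if $\rho\sigma\delta-c\ge\sigma\sqrt{\delta^2-2p}$. In that case $\kappa$ has roots $0<\beta\le\alpha$ and $\Delta$ is strictly convex on $[0,\infty)$. So $a^*=0$, $B(x)=\frac12\sigma^2(1-\beta x)$ and $b^*=1/\beta$, and
\[
F(x)=x\quad(0\le x\le1/\beta),\qquad F(x)=\beta^{-1}e^{\beta x-1}\quad(x>1/\beta).
\]
The company is liquidated when its surplus has fallen to $1/\beta$. For instance, $c=\rho=\frac12$, $\sigma=1$, $\delta=4$ and $p=7$ give a positive safety loading, $\kappa(0)=1$, $\beta=1$ and $\alpha=2$. Note that $H=1/\Delta'$ is decreasing. So the sufficient condition for barrier optimality in \cite[Theorem 3.4]{EP} does not extend to $\kappa(0)>0$.
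\end{example}

\begin{example}[Common jumps]
Let $R_t=x+t+\sqrt2Z_t-S_t$ and $Y_t=10t-5S_t$, where $S$ has intensity $4$ and exponential jumps with mean $1/6$. Then $\Lambda(\td z)=24e^{-z}\md z$ and
\[
\kappa(\theta)=\frac{(\theta-1)(\theta-2)(\theta+5)}{\theta+1},\qquad \Delta(x)=\frac37e^{2x}-\frac13e^{x}-\frac2{21}e^{-5x}.
\]
Solving $\Delta''=0$ gives $a^*\approx0.0753$. With $K=23-10F_{a^*}(a^*)\approx22.237$ we find
\[
h(a^*+s)=10s-K(1-e^{-s}),\qquad B(a^*+s)=\frac{K-5}2-5s-\frac K3e^{-s},
\]
so $b^*\approx1.408$. By Corollary \ref{cor:all}, it is optimal to pay on $[a^*,b^*]$ and to wait on both sides of this interval. For $x>b^*$ we have $F(x)\approx1.341e^{x-b^*}+0.068e^{-5(x-b^*)}$.
\end{example}

\begin{example}[An exchange rate with infinite mean]
Let $R_t=x+2t-S_t$ and $Y_t=2t-S_t$, where $S$ has intensity $1$ and exponential jumps with mean $1$. Then $\Lambda$ is Lebesgue measure and $\E[e^{-Y_t}]=\infty$ for $t>0$. Still, $\kappa(\theta)=(2\theta-1)(\theta-1)/\theta$ for $\theta>0$, so $\alpha=1$ and $\Delta(x)=e^x-\frac12e^{x/2}$. We get $a^*=0$, $F_{a^*}(x)=x+\frac23$, $h(x)=\frac12x^2-\frac73x$ and $b^*=(4+2\sqrt{10})/3$. The value is $x+\frac23$ on $[0,b^*]$ and $(b^*+\frac23)e^{(x-b^*)/2}$ above $b^*$.
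\end{example}

\begin{example}[A log-convex tail is not enough]\label{ex:tail}
Put $r=0.485$, $c=(1-r)/3$ and $z_1=\log2$. Let $Y_t=-rt$ and $R_t=x+ct-S_t$, where $S$ has intensity $1$ and the log-convex claim tail
\[
\bar\Lambda(z)=e^{-z}\quad(z\le z_1),\qquad \bar\Lambda(z)=\tfrac12e^{-(z-z_1)/1000}\quad(z>z_1).
\]
We show that no delayed barrier strategy is optimal. Since
\[
\kappa(0.4)=r+0.4c-\tfrac27\big(1-2^{-1.4}\big)-\tfrac{400}{401}\,2^{-1.4}<-0.001,
\]
Assumption 1 holds with $\alpha>0.4$. Let $f(x)=(x+\frac13)\one_{\{x\ge0\}}$ and $g=\LL f$. Then $g(0+)=0$, $\BB f(0+)=c/3$ and
\[
g'(x)=r-\tfrac23e^{-x}\quad(x<z_1),\qquad g'(x)=r-\tfrac{2999}{3000}\bar\Lambda(x)\quad(x>z_1).
\]

First we check that $a^*=0$. Put $I(x)=\int_0^xe^{-\alpha y}g'(y)\md y$. On each of the two intervals, $g'$ changes sign once, from negative to positive. We have
\[
\int_0^{z_1}e^{-0.4y}g'(y)\md y=\tfrac52r\big(1-2^{-0.4}\big)-\tfrac{10}{21}\big(1-2^{-1.4}\big)<-0.002 .
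\]
Inserting the decreasing factor $e^{-(\alpha-0.4)y}$ therefore gives $I(z_1)<0$. By Lemma \ref{lem:affine}, $I(\infty)=-\alpha c/3<0$. Hence $I<0$ on $(0,\infty)$. The function $\varphi(x)=\frac c3e^{\alpha x}-\BB f(x)$, $x>0$, satisfies $\varphi(0+)=0$ and $\varphi'=-e^{\alpha x}I>0$. As $\Delta(0)=1/c$, Lemma \ref{lem:calc} with $b\downarrow0$ gives $\frac c3\Delta-f=U*\varphi$. So $\Delta'(x)>3/c=\Delta'(0+)$ for $x>0$. Since $C_0=0$, we obtain $a^*=0$, $F_{a^*}=f$ and $h=g$.

On $(0,z_1]$ we have $h(y)\ge-(\frac23-r)y$. For $x\le z_1$ it follows that
\[
e^{-\alpha x}B(x)=\frac c3+\int_0^xe^{-\alpha y}h(y)\md y>0.057-0.044>0 .
\]
Thus $b^*>z_1$. But $h(z_1)=r\log2-\frac13>0.002$, so condition (c) of Theorem \ref{thm:main} fails.

The negative safety loading plays no role here. Under $\Q$, the pair $(R,\alpha(R-R_0))$ has the same function $\kappa$, hence the same condition (c), and $R$ has positive mean drift.
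\end{example}

\section{Proofs}\label{sec:proof}
\subsection{Auxiliary results}
In this subsection $\alpha\ge0$ is assumed to exist, and $w=0$ if $\alpha=0$. We write $\tilde f(x)=e^{-\alpha x}f(x)$.

Let $g$ be a multiple of $e^{\theta x}$ with $\kappa(\theta)<\infty$, or let $g=f_\eps$ for a locally bounded $f$ that equals $w$ or $0$ on $(-\infty,0)$. For an admissible strategy, It\^o's formula shows that
\begin{equation}\label{ito}
\begin{split}
e^{-Y_t}g(R^\pi_t)&-\int_0^te^{-Y_s}\LL g(R^\pi_s)\md s+\int_0^te^{-Y_s}g'(R^\pi_s)\md L^c_s\\
&+\sum_{0\le s\le t}e^{-Y_s}\big(g(R_s-L_{s-})-g(R^\pi_s)\big),
\end{split}
\end{equation}
stopped at $T$, is a local martingale starting at $g(x)$. Here $L^c$ is the continuous part of $L$. We denote by $\tau_n\uparrow\infty$ bounded stopping times that reduce it. In particular,
\begin{equation}\label{bound}
\text{if $g\ge0$ on $\R$, and $\LL g\le0$ and $g'\ge1$ on $[0,\infty)$, then $D\le g$.}
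\end{equation}
Since $e^{\alpha R-Y}$ is a positive martingale, every stopping time $\tau$ satisfies
\begin{equation}\label{mass}
\E_x[e^{-Y_\tau};\ R_\tau\ge0]\le e^{\alpha x}.
\end{equation}

Let $\mathcal C$ be the class of locally bounded functions on $\R$ that are locally Lipschitz on $(0,\infty)$ and equal $w$ or $0$ on $(-\infty,0)$. For $f\in\mathcal C$, the function $\BB f$ on $(0,\infty)$ is the sum of $\frac12\sigma^2f'$, which exists a.e., and a continuous function. The value $\BB f(x)$ does not involve the values of $f$ beyond a neighbourhood of $(-\infty,x]$.

\begin{lemma}\label{lem:calc}
Let $f\in\mathcal C$, and let $\varphi$ be a locally bounded Borel function vanishing on $(-\infty,0)$.
\begin{itemize}
\item[(a)] We have $\LL(f+U*\varphi)_\eps\le0$ on $[0,\infty)$ for all $\eps$ if and only if $e^{-\alpha x}(\BB f+\varphi)$ is a.e.\ equal to a non-increasing function on $(0,\infty)$. If the latter function is constant, then $\LL(f+U*\varphi)_\eps=0$ on $[0,\infty)$. If $f+U*\varphi\in\mathcal C$, then $\BB(f+U*\varphi)=\BB f+\varphi$ a.e. In particular, $\BB\Delta=e^{\alpha x}$.
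\item[(b)] For $x>b>0$, and for $x\ge b=0$ if $f=f_0$,
\begin{equation}\label{dynkin}
\E_x\big[e^{-Y_{\tau_b^-}}f(R_{\tau_b^-})\big]=f(x)-\int_{[0,x-b]}\BB f(x-z)\,U(\td z).
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
(a) By Fubini's theorem,
\[
e^{-\alpha x}\BB g(x)=\kappa'(\alpha)\tilde g(x)+\frac{\sigma^2}2\tilde g'(x)+\int_0^\infty\Big(y\tilde g(x)-\int_{x-y}^x\tilde g(s)\md s\Big)\mu(\td y).
\]
The derivative of the right-hand side is the $\Q$-generator of $R$ applied to $\tilde g$. Hence
\begin{equation}\label{factor}
\big(e^{-\alpha x}\BB g(x)\big)'=e^{-\alpha x}\LL g(x).
\end{equation}
This holds for smooth $g$, and in integrated form on every interval on which $g\in\mathcal C$ is smooth. Fubini's theorem also gives $\BB(f_\eps)=(\BB f)_\eps$ on $[0,\infty)$. Next, $\BB(U*\varphi_\eps)=\varphi_\eps$. To see this, we may assume that $\varphi$ has compact support, and then compare Laplace transforms, using that $U$ has transform $(\theta-\alpha)/\kappa(\theta)$ for $\theta>\alpha$. Thus $\BB(f+U*\varphi)_\eps=(\BB f+\varphi)_\eps$. The assertions follow from \eqref{factor} and by letting $\eps\downarrow0$.

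(b) The left-hand side equals $e^{\alpha x}\E^\Q_x[\tilde f(R_{\tau_b^-});\tau_b^-<\infty]$. Under $\Q_x$, the position $R_{\tau_b^-}$ has the law of $x-\xi$ at the first passage of $\xi$ above $x-b$, and $\tau_b^-=\infty$ corresponds to killing. By (W1), the generator of $x-\xi$ maps $\tilde f$ to $-e^{-\alpha\cdot}\BB f$, and the expected occupation measure of $\xi$ before passage is $W(\td z)$ on $[0,x-b]$. So \eqref{dynkin} is Dynkin's formula. Lipschitz continuity is enough for it, because $\xi$ has finite variation and $W(\td z)$ is absolutely continuous when $\xi$ has a drift. The overshoot term is integrable by the compensation formula and the condition on $w$.
\end{proof}

For $x>0$ let $N(x)=\LL\one_{[0,\infty)}(x)$. This function is non-decreasing, with $\td N=\Lambda$ and $N(\infty)=\kappa(0)$. If $\kappa(0)<\infty$, then $N=\kappa(0)-\bar\Lambda$.

\begin{lemma}\label{lem:affine}
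Let $\alpha>0$, let $M$ be a finite measure on $[0,a]$, and suppose that $f=f_0+M[0,\cdot\,]$ belongs to $\mathcal C$. For $x>a$,
\begin{align}
\LL f(x)&=\mathrm{const}+\int_1^xN(s)\md s-\int_0^\infty w'(-y)\bar\Lambda(x+y)\md y+\int_{[0,a]}N(x-z)\,M(\td z),\label{Lf}\\
\BB f(x)&=-\int_0^\infty e^{-\alpha y}\LL f(x+y)\md y.\label{Bf}
\end{align}
Both functions are $o(e^{\alpha x})$ as $x\to\infty$. If $\kappa(0)>0$, then $\BB f(x)\to-\infty$. If $\kappa(0)\le0$, then $\BB f(x)\ge0$ for large $x$.
\end{lemma}

\begin{proof}
For \eqref{Lf}, apply $\LL$ separately to $w(0)$, $x^+$, $w(x\wedge0)-w(0)$ and $\int\one_{[z,\infty)}M(\td z)$. The terms with $w$ are absent if $\kappa(0)=\infty$. The function $\tilde f$ and its derivatives vanish at $+\infty$. So dominated convergence and the condition on $w$ give the two $o(e^{\alpha x})$ estimates, and \eqref{Bf} follows from \eqref{factor}.

Next, $\BB f(x)/x\to\BB1=-\kappa(0)/\alpha$. This follows from dominated convergence if $\kappa(0)<\infty$, and from Fatou's lemma if $\kappa(0)=\infty$, since then $f\ge0$. Finally, if $\kappa(0)\le0$, then for $x>a$
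\[
\BB f(x)=-\frac{\kappa(0)}\alpha f(x)+\frac{\sigma^2}2+\int_0^\infty\big(f(x)-f(x-z)\big)e^{\alpha z}\bar\mu(z)\md z,
\]
which is non-negative as soon as $f(x)\ge0$.
\end{proof}

\begin{lemma}\label{lem:barrier}
Suppose that $D$ is finite. Let $f\in\mathcal C$ be non-decreasing and right-continuous, with $\LL f_\eps=0$ on $[0,\infty)$ for all $\eps$, and with a finite right derivative at $a\ge0$. Then
\[
f(x)=f'(a)\,\E_x[\mathcal D(\pi_a)]+\E_x\big[e^{-Y_T}f(R^{\pi_a}_T)\big],\qquad0\le x\le a .
\]
In particular, $\E_x[\mathcal D(\pi_a)]=\Delta(x)/\Delta'(a)$ if $a>0$ or $R$ is classical.
\end{lemma}

\begin{proof}
The process $L$ is continuous and grows only when $R^{\pi_a}=a$. So \eqref{ito} yields
\[
f_\eps(x)=f_\eps'(a)\,\E_x\Big[\int_0^{\tau_n\wedge T}e^{-Y_s}\md L_s\Big]+\E_x\big[e^{-Y_{\tau_n\wedge T}}f_\eps(R^{\pi_a}_{\tau_n\wedge T})\big].
\]
We cannot rely on discounting to pass to the limit. Instead, note that $R^{\pi_a}+1$ is the surplus of a second company, which starts at $x+1$ and uses $\pi_{a+1}$. Its expected dividends are finite. By \eqref{exit}, its expected dividends from any state in $[\frac12,a+1]$ are at least some $\delta>0$. The strong Markov property now gives
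\[
\delta\,\E_x\big[e^{-Y_T};\ R^{\pi_a}_T\ge-\tfrac12\big]\le D(x+1).
\]
It also bounds $\delta\,\E_x[e^{-Y_{\tau_n}};\tau_n<T]$ by the expected dividends of the second company after $\tau_n$, which tend to $0$. For $\eps<\frac14$ we have $f_\eps\le0$ on $(-\infty,-\frac12)$. Hence we may let $n\to\infty$, and then let $\eps\downarrow0$ by monotone convergence, using $f_\eps\downarrow f$ and $f'_\eps(a)\to f'(a)$.

For the last claim take $f=\Delta$. In the unbounded variation case $\Delta(0)=0$. In the bounded variation case $0$ is irregular for $(-\infty,0)$, so $R^{\pi_a}_T<0$ a.s.\ if $a>0$ or $R$ is classical.
\end{proof}

\subsection{Proof of Theorem \ref{thm:finite}}
(i) Apply \eqref{bound} to $g(x)=e^{\theta x}/\theta$.

(ii) By Fatou's lemma $\kappa(0)\le0$, and by continuity $\kappa(0)=0$. So $\alpha=0$, and $\xi$ is an unkilled, non-lattice subordinator with finite mean $\kappa''(0)/2$. The function $(W_\eps)'$ is continuous and positive on $[0,\infty)$. By the renewal theorem \cite[Theorem I.21]{Bertoin}, it tends to $2/\kappa''(0)$ at infinity. Since $\LL W_\eps=0$ on $[0,\infty)$, \eqref{bound} applies to a multiple of $W_\eps$, and $D$ is finite.

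If $\bar\Lambda$ is log-convex, then $W'$ is convex by (W4), so it decreases to $2/\kappa''(0)$. Now \eqref{bound} gives $D\le\frac12\kappa''(0)W$. By Lemma \ref{lem:barrier}, $\E_x[\mathcal D(\pi_a)]=W(x)/W'(a)$ tends to this bound.

(iii) Here $\kappa>0$ on $(0,\infty)$, hence $\kappa(0)\ge0$. Let first $\kappa(0)=0$, and suppose that $D(x)<\infty$ for some $x>0$. By \eqref{exit} and monotonicity, $D$ is finite everywhere. Lemma \ref{lem:barrier} gives $W'(a)\ge W(x)/D(x)$ for all $a\ge x$. Taking Laplace transforms, we obtain $\kappa(\theta)=O(\theta^2)$, which is case (ii).

Now let $\kappa>0$ on $[0,\infty)$. Let $\zeta_n$ be the time of the first jump of $X$ of norm greater than $n$, and put
\[
\kappa_n(\theta)=\log\E_0[e^{\theta R_1-Y_1};\ \zeta_n>1].
\]
These functions are finite and convex, tend to $\infty$ as $\theta\to\infty$, and increase to $\kappa$. The compact sets $\{\theta\ge0:\kappa_n(\theta)\le0\}$ decrease to the empty set, so one of them is empty. For this $n$, let $\kappa_n$ attain its minimum $m>0$ over $[0,\infty)$ at $\theta_0$. Define $\hat\Prob_x$ by the density $e^{\theta_0(R_t-x)-Y_t-mt}\one_{\{\zeta_n>t\}}$. Under $\hat\Prob_x$, the process $R$ is a L\'evy process with bounded jumps and mean drift $\kappa_n'(\theta_0)\ge0$. Hence
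\[
\hat\E_x[R_t;\ t<\tau_0^-]\ge\hat\E_x[R_{t\wedge\tau_0^-}]\ge x .
\]
Paying the whole surplus at time $t$ shows that
\[
D(x)\ge e^{mt}\,\hat\E_x\big[e^{-\theta_0R_t}R_t;\ t<\tau_0^-\big].
\]
If $\theta_0=0$, this is at least $xe^{mt}$. If $\theta_0>0$, then $\kappa_n'(\theta_0)=0$, so $\hat\E_x[R_t^4]=O(t^2)$. With $\delta=m/(2\theta_0)$ we get $\hat\E_x[R_t;R_t>\delta t]\to0$, and therefore $D(x)\ge e^{mt/2}(x-o(1))$. In both cases let $t\to\infty$. \qed

\subsection{On the return function of the candidate strategy}
From here on, Assumptions 1 and 2 hold.

\begin{proof}[Proof of Proposition \ref{prop:cand}]
Let $B_0=\BB f_0$ and $h_0=\LL f_0$ on $(0,\infty)$. Both are continuous, and $C_0=B_0(0+)$ is finite because $f_0$ is Lipschitz near $0$. For the same reason there is a constant $K$ with
\begin{equation}\label{h0}
|h_0(x)|\le K+K\int_x^\infty\bar\mu(z)\md z,\qquad0<x\le1 .
\end{equation}
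So $h_0$ is integrable at $0$. By \eqref{dynkin} and \eqref{factor}, with convolutions taken over $[0,x]$,
\begin{equation}\label{G}
G_w=f_0-U*B_0=f_0-C_0\Delta-\Delta*h_0 .
\end{equation}
Consequently $G_w\in C^1(0,\infty)$ and
\[
H(a)=C_0+\frac1{\Delta'(a)}\int_{[0,a)}h_0(a-z)\,\Delta(\td z).
\]

\emph{Behaviour at $0$.} If $\sigma>0$, the integral tends to $0$ as $a\downarrow0$, by (W3). If $\sigma=0$ and $R$ is not classical, then $\Delta'(0+)=\infty$ and the integral stays bounded. The latter follows from \eqref{h0}, because $\int_{[0,a]}\int_{a-z}^\infty\bar\mu(y)\md y\,W(\td z)$ is the probability that $\xi$ jumps over $a$. In both cases $H(0+)=C_0$. If $R$ is classical, then $h_0(0+)$ exists and is finite, and so is $H(0+)$.

\emph{Behaviour at $\infty$.} Differentiating the first equality in \eqref{G} gives
\[
e^{-\alpha a}\big(1-G_w'(a)\big)=C_0W'(a)+\int_{[0,a)}(\alpha\tilde B_0+\tilde h_0)(a-z)\,W(\td z).
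\]
The function $\alpha\tilde B_0+\tilde h_0$ is integrable at $0$ and vanishes at infinity by Lemma \ref{lem:affine}. By (W2), $\sup_{[a-s,a]}W'=o(W(a))$ for each fixed $s$. So the right-hand side is $o(W(a))$. As $\Delta'(a)\ge\alpha e^{\alpha a}W(a)$, we get $H(\infty)=0$. Since $G_w\le0$, we have $G_w'<1$ somewhere, so $\sup H>0$. Thus $a^*$ exists and $H(a^*)>0$.

\emph{The function $F^\circ$.} We have
\begin{equation}\label{Fcirc}
(F^\circ)'=1+\big(H(a^*)-H\big)\Delta'\ge1,\qquad F^\circ(0)=w(0)+\big(H(a^*)-C_0\big)\Delta(0)\ge w(0).
\end{equation}
By \eqref{G} and Lemma \ref{lem:calc}(a), $\BB F^\circ=H(a^*)e^{\alpha x}$ and $\LL F^\circ_\eps=0$. So $F^\circ$ is a supersolution. Apply Lemma \ref{lem:barrier} to $\Delta$ and $F^\circ$, noting as in its proof that $F^\circ(R^{\pi_a}_T)=w(R^{\pi_a}_T)$. We find that
\begin{equation}\label{barrier}
\text{the return of $\pi_a$ on $[0,a]$ is }G_w+H(a+)\Delta
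\end{equation}
if $a>0$ or $R$ is classical. Liquidation returns $G_w(0)+C_0\Delta(0)$ at $0$. Hence $\pi_{a^*}$ returns $F_{a^*}$ in all cases.

\emph{The level $b^*$.} By \eqref{Fcirc}, $F_{a^*}\in C^1(0,\infty)$ and
\begin{equation}\label{M}
F_{a^*}=f_0+M[0,\cdot\,]
\end{equation}
for a finite measure $M$ on $[0,a^*]$, which has no atoms in the unbounded variation case. So $B$ is continuous, and $h$ is continuous by \eqref{Lf} and Assumption 2. Moreover,
\begin{equation}\label{Ba}
B(x)=H(a^*)e^{\alpha x}\quad\text{on }(0,a^*],\qquad B(a^*+)=H(a^*)e^{\alpha a^*}>0 .
\end{equation}
For $a^*=0$ the second formula follows from $M\{0\}=(H(0)-C_0)W(0)$ and (W3). The remaining claims follow from Lemma \ref{lem:affine} and from \eqref{dynkin} with $f=F_{a^*}$.
\end{proof}

\subsection{Proof of Verification Theorem \ref{thm:ver}}
Let $f$ be a supersolution and $g=f_\eps$. Then $g\ge f\ge f_0$ on $\R$ and $g'\ge1$ on $[0,\infty)$. Fix $\pi$ with $\E_x[\mathcal W(\pi)]>-\infty$, and put $A_n=\{\tau_n<T,\ R^\pi_{\tau_n}\le|w(0)|\}$. By \eqref{ito},
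\[
g(x)\ge\E_x\Big[\int_{[0,\tau_n\wedge T]}e^{-Y_s}\md L_s\Big]+\E_x[\mathcal W(\pi);\ T\le\tau_n]+w(0)\,\E_x[e^{-Y_{\tau_n}};A_n].
\]
We claim that the last term tends to $0$. Suppose $w(0)<0$. Then $\E_x[e^{-Y_T}]<\infty$. On $A_n$, ruin occurs by time $\tau_n+1$ if $R_{\tau_n+1}-R_{\tau_n}<w(0)$. With $\delta=\E_0[\inf_{s\le1}e^{-Y_s};R_1<w(0)]>0$, this gives
\[
\delta\,\E_x[e^{-Y_{\tau_n}};A_n]\le\E_x[e^{-Y_T};\ \tau_n<T<\infty]\longrightarrow0 .
\]
Letting $n\to\infty$ and then $\eps\downarrow0$, we obtain $F(x)\le f(x+)$.

We turn to $F$ itself. Lump sum payments and liquidation show that $F-f_0$ is non-decreasing. For $0<y<x$, waiting until $\tau_x^+\wedge\tau_0^-$ and using \eqref{exit} gives
\[
F(y)\ge G_w(y)+\frac{\Delta(y)}{\Delta(x)}\big(F(x)-G_w(x)\big).
\]
As $F$ is non-decreasing, it is locally Lipschitz on $(0,\infty)$. Thus $F\in\mathcal C$. For every stopping time $\tau\le\tau_0^-$ we have
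\begin{equation}\label{wait}
F(x)\ge\E_x[e^{-Y_\tau}F(R_\tau)] .
\end{equation}
Indeed, wait until $\tau$. If $R_\tau\ge0$, pay down to the grid $2^{-n}\mathbb N_0$ and follow a $2^{-n}$-optimal strategy for that grid point. Then let $n\to\infty$, using \eqref{mass} and monotone convergence.

Apply \eqref{wait} at the points $x+\eps s$ and integrate against $\chi$. This gives $F_\eps(x)\ge\E_x[e^{-Y_\tau}F_\eps(R_\tau)]$ whenever $\tau$ is at most the exit time of $R-R_0$ from $(-\eps,\eps)$. If the continuous function $\LL F_\eps$ were positive near some $x>0$, this would contradict \eqref{ito} with $L=0$. So $F$ is a supersolution. \qed

\medskip
We record a consequence for later use:
\begin{equation}\label{BF}
e^{-\alpha x}\BB F(x)\text{ is a.e.\ equal to a non-increasing, non-negative function on }(0,\infty).
\end{equation}
Monotonicity follows from Lemma \ref{lem:calc}(a). If the function were at most $-\delta<0$ on some $[b,\infty)$, then \eqref{dynkin} would give
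\[
\tilde F(x)\le F(b)^+\,\Q_x[\tau_b^-<\infty]-\delta W(x-b).
\]
Either $\kappa'(\alpha)>0$ and the probability tends to $0$, or $\kappa'(\alpha)=0$ and $W(\infty)=\infty$. In both cases $F(x)<0$ for large $x$, contradicting $F\ge f_0$.

\subsection{Proof of Theorem \ref{thm:shape}}
Since $F^\circ$ is a supersolution, $F_{a^*}\le F\le F^\circ$. This proves the first claim, and it shows that $F$ is right-continuous at $0$. Now let $\kappa(0)>0$.

(i) By lower semicontinuity, $\beta$ exists and is positive. Theorem \ref{thm:finite} gives $F(x)\le e^{\beta x}/\beta$. By Lemma \ref{lem:affine}, there is $b>0$ with $\BB f_0\le-1$ on $[b,\infty)$. Liquidating at $\tau_b^-$ and using \eqref{dynkin}, we get $F(x)\ge f_0(x)+U[0,x-b]$ for $x>b$. For $0<\theta<\beta$ we have $\kappa(\theta)>0$, so by (W1)
\[
\int_{[0,\infty)}e^{-\theta z}\,U(\td z)=\int_0^\infty\exp\Big(\frac{t\,\kappa(\theta)}{\alpha-\theta}\Big)\md t=\infty .
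\]
Hence $\limsup x^{-1}\log U[0,x]\ge\beta$. In particular $F(x)-x\to\infty$, whereas the return of a barrier strategy is $x+\mathrm{const}$ for large $x$.

(ii) Choose $a>0$ with $N(a)\ge0$, and put $f(x)=F(x\wedge a)+(x-a)^+$. Then $f\le F$, and Lemma \ref{lem:affine} applies to $f$. Every term in \eqref{Lf}, taken with its sign, is non-decreasing on $(a,\infty)$. By \eqref{Bf}, $\BB f$ is non-increasing there, and it tends to $-\infty$. Let
\[
\bar b=\inf\{x>a:\BB f(x)\le0\}<\infty,\qquad \hat f=f-U*\big(\BB f\,\one_{(\bar b,\infty)}\big).
\]
We claim that $\hat f$ is a supersolution. The function $-\BB f\,\one_{(\bar b,\infty)}$ is non-decreasing on $\R$, so $\hat f-f_0$ is non-decreasing. By Lemma \ref{lem:calc}(a), it remains to show that $e^{-\alpha x}\BB f\,\one_{(0,\bar b]}$ is a.e.\ non-increasing. On $(0,a)$ we have $\BB f=\BB F$, so \eqref{BF} applies. At $a$, the function $\BB f$ can only jump downwards, because $F'\ge1$. On $(a,\bar b)$ it is positive and non-increasing. This proves the claim.

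The function $\hat f$ is continuous on $(\bar b,\infty)$. For $x>\bar b$ and $\tau=\tau^-_{\bar b}$, Theorem \ref{thm:ver}, \eqref{dynkin} and \eqref{wait} give
\[
F(x)\le\hat f(x)=\E_x[e^{-Y_\tau}f(R_\tau)]\le\E_x[e^{-Y_\tau}F(R_\tau)]\le F(x),
\]
which proves (ii). \qed

\subsection{Proofs of the optimality criteria}
\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{factor}, $\tilde B'=\tilde h$ on $(a^*,\infty)$.

(c)$\Rightarrow$(b). We have $F^*=F_{a^*}-U*(B\one_{[b^*,\infty)})$. The function $\tilde B\one_{(0,b^*)}$ is continuous on $(0,\infty)$, and it is non-increasing by \eqref{Ba} and (c). Also $F^*-f_0$ is non-decreasing by \eqref{M} and (c). So $F^*$ is a right-continuous supersolution by Lemma \ref{lem:calc}(a). As it is a return function, $F=F^*$.

(b)$\Rightarrow$(c). The first condition follows from \eqref{BF}, and the second from the monotonicity of $F-f_0$.

(b)$\Rightarrow$(a) is trivial.

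(a)$\Rightarrow$(b). Let $\pi_{a,b}$ be optimal. We first show that $a\le a^*\le b$. Suppose $a>a^*$. By \eqref{barrier}, $F=G_w+H(a)\Delta$ on $[0,a]$. Then $F'\ge1$ gives $H(a)\ge H$ on $(0,a)$. If $R$ is classical, $F(0)\ge w(0)$ also gives $H(a)\ge C_0$. So $H(a)\ge H(a^*)$, contrary to the definition of $a^*$. Next, $b>0$, since otherwise the return is non-positive for all $x>0$. If $b<a^*$, then $F=F^\circ$ on $(-\infty,a^*]$ and $\BB F^\circ>0$, so \eqref{dynkin} shows that the return at $a^*$ is less than $F(a^*)$. Hence $b\ge a^*$.

As $F$ has slope one on $[a,b]$, it follows that $F=F_{a^*}$ on $(-\infty,b]$. By \eqref{BF}, $\tilde B$ is non-negative and non-increasing on $(0,b)$.

If $b=\infty$, Lemma \ref{lem:affine} forces $\kappa(0)\le0$, so $b^*=\infty$ and $F=F^*$. Let $b<\infty$. Then $\kappa(0)>0$, for otherwise $e^{-Y}$ would be a supermartingale and $F$ would be bounded by $F(b)^+$. By \eqref{dynkin}, $F=F_{a^*}-U*(B\one_{[b,\infty)})$ on $(b,\infty)$. Since $F\ge F_{a^*}$, we have $B(b)\le0$. Hence $b\ge b^*$ and $B=0$ on $[b^*,b]$, which gives $F=F^*$.
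\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:suff}]
We show that $h$ has the following property, and that this property implies (c).
\begin{itemize}
\item[(S)] There is $x_0\in[a^*,\infty]$ such that $h$ is non-positive and non-increasing on $(a^*,x_0)$, and non-decreasing on $(x_0,\infty)$.
\end{itemize}

\emph{Step 1: (S) implies (c).} If $h(x)>0$, then $h>0$ on $[x,\infty)$ by (S), and $B<0$ on $[x,\infty)$ by \eqref{Bh}. For $\kappa(0)\le0$ this contradicts Lemma \ref{lem:affine}. For $\kappa(0)>0$ it forces $x>b^*$. So $h\le0$ on $(a^*,b^*)$.

Let $b^*<\infty$. From $B'=\alpha B+h$ we get $B'(b^*)=h(b^*)\le0$ and $\td(e^{-\alpha x}B')=e^{-\alpha x}\md h$. Hence $B'\le0$ on $[b^*,x_0)$. On $(x_0,\infty)$, the function $B$ is non-increasing by \eqref{Bh}. So $-B\one_{[b^*,\infty)}$ is non-decreasing on $\R$, and so is its convolution with $U$, which is $F^*-F_{a^*}$. This proves (c).

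\emph{Step 2: case (C).} Use \eqref{Lf} with the measure $M$ from \eqref{M}, and write $w'=\gamma+(w'-\gamma)$. This shows that $h$ is the sum of a non-decreasing function and a primitive of $N+\gamma\bar\Lambda=\kappa(0)-(1-\gamma)\bar\Lambda\ge0$, provided $\kappa(0)<\infty$. Then (S) holds with $x_0=a^*$. Case (C) is to be read with $\kappa(0)<\infty$: we make no claim under (C) when both sides of its inequality are infinite.

\emph{Step 3: the shape of $h$ in cases (A) and (B).} Let $\lambda$ be the right-continuous density of $\Lambda$. Since $w$ is convex with $0\le w'\le1$, there is a probability measure $\eta$ on $[0,\infty]$ with $\eta[0,y]=1-w'(-y)$ for a.e.\ $y$. For $w=0$ it is the unit mass at $0$. By \eqref{Lf}, $h$ is locally Lipschitz on $(a^*,\infty)$, with
\begin{equation}\label{hprime}
h'(x)=\int_{[0,\infty]}N(x+y)\,\eta(\td y)+\int_{[0,a^*]}\lambda(x-z)\,M(\td z).
\end{equation}
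The same formula with $M=0$ shows that $h_0\in C^1(0,\infty)$. If $\Lambda=0$, then $h$ is affine and we count this as case (A). Assume now that $\Lambda\ne0$.

In case (B),
\[
\frac{h'(x)}{\bar\Lambda(x)}=\frac{\kappa(0)}{\bar\Lambda(x)}-\int_{[0,\infty)}\frac{\bar\Lambda(x+y)}{\bar\Lambda(x)}\,\eta(\td y)+\int_{[0,a^*]}\frac{\lambda(x-z)}{\bar\Lambda(x-z)}\,\frac{\bar\Lambda(x-z)}{\bar\Lambda(x)}\,M(\td z).
\]
This is non-increasing, because $\kappa(0)\le0$ and $\bar\Lambda$ is log-convex. So there is $\hat x\in[a^*,\infty]$ such that $h$ is strictly increasing on $(a^*,\hat x)$ and non-increasing on $(\hat x,\infty)$.

In case (A), $h'$ is locally Lipschitz with derivative
\[
j(x)=\int_{[0,\infty)}\lambda(x+y)\,\eta(\td y)+\int_{[0,a^*]}\lambda'(x-z)\,M(\td z).
\]
The first integral is finite, because either $w=0$, or $\lambda$ is integrable at infinity and hence decreasing. We claim that
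\begin{equation}\label{cross}
j(x_2)\ge\varrho\,j(x_1)\quad\text{for }a^*<x_1<x_2,\qquad\text{where }\varrho=\min\Big\{1,\frac{\lambda(x_2)}{\lambda(x_1)}\Big\}.
\end{equation}
Log-convexity gives $\lambda(x_2+y)\ge\varrho\lambda(x_1+y)$. Put $s_i=x_i-z$. By convexity $\lambda'(s_2)\ge\lambda'(s_1)$, which yields $\lambda'(s_2)\ge\varrho\lambda'(s_1)$ if $\lambda'(s_1)\ge0$ or $\varrho=1$. In the remaining case $\lambda'(s_1)<0$ and $\lambda(s_2)/\lambda(s_1)\le\lambda(x_2)/\lambda(x_1)=\varrho$. As $\lambda'/\lambda$ is non-decreasing,
\[
\lambda'(s_2)\ge\frac{\lambda(s_2)}{\lambda(s_1)}\lambda'(s_1)\ge\varrho\lambda'(s_1).
\]
This proves \eqref{cross}. So $j$ stays non-negative once it is non-negative. Hence there is $\hat x\in[a^*,\infty]$ such that $h$ is concave on $(a^*,\hat x)$ and convex on $(\hat x,\infty)$. If $M=0$, we can take $\hat x=a^*$.

\emph{Step 4: the behaviour of $h$ at $a^*$.} By Step 3, $h$ is monotone near $a^*$. As $\tilde B'=\tilde h$ and $B(a^*+)$ is finite, $h$ is integrable there. The function $u=F^\circ-F_{a^*}$ is continuous and non-negative, and it vanishes on $(-\infty,a^*]$. By \eqref{Ba},
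\[
\BB u(x)=H(a^*)e^{\alpha x}-B(x)=-\int_{a^*}^xe^{\alpha(x-y)}h(y)\md y,\qquad x>a^*.
\]
Apply \eqref{dynkin} to $u$ and let $b\downarrow a^*$. The left-hand side tends to $0$ by \eqref{mass}, so
\begin{equation}\label{u}
0\le u(x)=-\int_{a^*}^x\Delta(x-y)h(y)\md y .
\end{equation}
Thus $h$ cannot be strictly positive on a right neighbourhood of $a^*$. In particular, $h(a^*+)\le0$.

We claim that $h(a^*+)=0$ if $M\ne0$. By \eqref{u}, it is enough to show that $u'(a^*+s)=o(\Delta(s))$ as $s\downarrow0$. If $M\neq0$, then either $a^*>0$, or $R$ is classical and $H(0)=H(0+)$. In both cases $u'(a^*+)=0$ by \eqref{Fcirc}. This settles the bounded variation case, where $\Delta(0)>0$.

In the unbounded variation case $a^*>0$, and \eqref{G} gives
\[
(F^\circ)'-1=\big(H(a^*)-C_0\big)\Delta'-\Delta'*h_0\quad\text{on }(0,\infty).
\]
The function $\Delta'$ is locally Lipschitz by (W4). In case (A) we apply (W4) to $W$, since $\mu$ has a log-convex density. In case (B) we apply it to $\Delta$, which is the $(-\kappa(0))$-scale function of the process with Laplace exponent $\kappa-\kappa(0)$ and claim measure $\Lambda$. Both $\Delta'$ and $h_0$ are integrable at $0$, and $h_0\in C^1(0,\infty)$. Splitting the convolution at $a^*/2$, we see that $(F^\circ)'$ is Lipschitz near $a^*$, and that it is $C^1$ there if $\sigma>0$. If $\sigma=0$, then $u'(a^*+s)=O(s)$, while $\Delta(s)/s\to\infty$. If $\sigma>0$, then $u'(a^*+s)=o(s)$ because $(F^\circ)'$ has a minimum at $a^*$, while $\Delta(s)/s$ has a positive limit. The claim follows.

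\emph{Step 5: conclusion.} In case (B) we have $\hat x=a^*$. For $M=0$ this is clear from \eqref{hprime}. For $M\ne0$, the alternative would make $h$ positive to the right of $a^*$, contrary to Step 4. So $h$ is non-increasing with $h(a^*+)\le0$, and (S) holds with $x_0=\infty$.

In case (A) we have $h'\le0$ on $(a^*,\hat x)$. Otherwise $M\ne0$, so $h(a^*+)=0$, and concavity would again make $h$ positive to the right of $a^*$. On $(\hat x,\infty)$ the function $h$ is convex. So $h$ is first non-increasing and then non-decreasing. Together with $h(a^*+)\le0$, this is (S).
\end{proof}

\section*{Conclusions}
When the surplus and the exchange rate are dependent, a negative effective discount rate need not make the dividend problem infinite. Apart from one boundary case, the problem is finite exactly when $\kappa$ is non-positive somewhere on $(0,\infty)$. For a log-convex weighted claim density and a convex penalty function of slope at most one, the sign of the effective rate then decides the form of the solution. Dividends are paid on a half-line if the rate is non-negative, and on the bounded interval $[a^*,b^*]$ if it is negative.

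Three limitations remain. We have treated the boundary case only without a penalty. Case (C) of Theorem \ref{thm:suff} is proved only for $\kappa(0)<\infty$, which is narrower than its wording; no other result uses it. Finally, when condition (c) of Theorem \ref{thm:main} fails, as in Example \ref{ex:tail}, we have not determined the optimal strategy between $a^*$ and $\bar b$.

\end{document}
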